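# Optimal Classification for Sparse Attacks at the Exact Budget: Multiple Classes and Locally Correlated Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Gaussian mixtures under an adversary that may overwrite any $k$ of the $d$ input coordinates. For two classes and diagonal covariance, Beliaev, Delgosha, Hassani and Pedarsani proved that truncated linear classifiers are optimal up to a factor of order $\log^2 d$ in the budget. We construct a classifier that loses nothing in the budget, handles any number of classes, and allows locally correlated noise. This includes stationary fields, and Markov random fields on lattices and bounded-degree planar graphs. When the signal-to-noise ratio and the condition number are bounded, its robust error is within any prescribed $\delta>0$ of the optimum at the same budget, for every $d$ and $k$. It is a nearest neighbor rule on patch histograms and clipped scores. The numbers of features and prototypes do not depend on $d$ or $k$, and evaluation takes time linear in $d$.**

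***Index Terms*—Sparse attack, multiclass classification, Gaussian mixture, correlated noise, optimal transport.**

## I. Introduction

Small changes to an input can reverse the prediction of an accurate model [1]. In a *sparse attack*, the adversary selects $k$ coordinates and replaces them with arbitrary values. A basic question is which classifier attains the smallest error $\mathcal L^*(k)$ against this adversary.

Beliaev et al. [2] gave a first-order answer for two Gaussian classes with diagonal covariance. Up to a vanishing term, the best truncated linear classifier at budget $k$ does as well as the best classifier at a budget of order $k\log^2 d$. The multiclass case was left open in [2], and non-diagonal covariance was left open in [3].

The logarithmic factor can hide the entire effect of the attack. Take identity covariance and means $\pm d^{-1/2}(1,\dots,1)$. The attack is asymptotically harmless for $k=o(\sqrt{d/\log d})$, and it defeats every classifier for $k\ge\sqrt d\log d$ [3, Example 1]. These budgets differ by less than a factor $\log^2 d$. It is therefore desirable to compare with the optimum at the *same* budget.

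Our contributions are as follows.

- We construct a classifier with robust error at most $\mathcal L^*(k)+\delta$. Its numbers of features and prototypes are independent of $d$ and $k$.
- The guarantee holds for any number of classes, and each class may itself be a mixture.
- The guarantee holds for locally correlated noise.
- For fixed accuracy and model constants, both the classifier and an estimate of $\mathcal L^*(k)$ are computed in time polynomial in $d$.

Section II reviews earlier work, and Section III defines the model. Section IV describes the algorithm, and Section V states the results. Section VI discusses limitations. The proofs are in the appendices.

## II. Related Work

The closest results are those of [2] and [3]. The latter introduced truncation together with the removal of fragile coordinates, and derived a converse by coupling those coordinates across classes. We reuse the removal step and the coupling. The work [4] finds the critical exponent of the budget for two classes with general i.i.d. noise, and [5] gives generalization bounds for truncated classifiers. The optimality statements in [2]–[4] concern two classes with independent coordinates, and they identify the budget up to factors that grow with $d$. Clipping likelihood ratios goes back to Huber [6].

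A second line of work expresses the optimal robust error through optimal transport, for two classes in [7], [8] and for randomized multiclass rules in [9], [10]. These formulas are optimization problems over the whole input space. For two i.i.d. sources, Barni and Tondi [11] and Yu [12] use transport between empirical distributions, and [12] obtains central limit asymptotics. Our histogram metric follows this idea. Our data, however, are neither independent nor identically distributed, and we need one deterministic rule that separates all classes at once.

Our training step is the adversarial pruning of Yang et al. [13], which is related to the earlier method of [14]. What we add is a metric in which pruning needs a dimension-free number of samples and still competes with all classifiers. We know of no earlier guarantee of this kind at the exact budget for multiclass or correlated Gaussian mixtures.

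## III. Problem Setup

An index $J\in\{1,\dots,M\}$ is drawn with probabilities $p_1,\dots,p_M$. The input is $x=\mu_J+z\in\mathbb R^d$, where $z\sim\mathcal N(0,\Sigma)$ is independent of $J$. The label is $y=y_J$, and several components may share a label. The parameters are known, and for some $\kappa\ge1$,

$$I\preceq\Sigma\preceq\kappa I,\qquad \|\mu_j\|_2\le\kappa\quad\text{for all }j. \tag{1}$$

Write $d_H(x,x')=\|x-x'\|_0$ for the Hamming distance. For a Borel classifier $\mathcal C$ and an integer $k\ge1$, define

$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\ d_H(x,x')\le k,\ \mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$

The event above is analytic, and hence measurable for the completed measure. Rescaling coordinates preserves $d_H$, so the model of [2] is a special case with $M=2$, $\Sigma=I$ and $\kappa=1$.

**Definition 1.** Let $0\le\eta\le1$. We call $\Sigma$ *$(m,\eta)$-local* if there are a pseudometric $\operatorname{dist}$ on $\{1,\dots,d\}$, a symmetric matrix $\Gamma$, and a random partition of $\{1,\dots,d\}$ into parts of size at most $m$, such that:

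1. $\|\Sigma-\Gamma\|_{\rm op}\le\eta$;
2. $\sum_{i'}|\Gamma_{ii'}|\min\{1,\operatorname{dist}(i,i')\}\le\eta$ for every $i$;
3. each closed ball of radius $2$ lies in a single part with probability at least $1-\eta$.

A block-diagonal matrix with blocks of size at most $m$ is $(m,0)$-local: use distance $0$ within blocks and $3$ between them. In particular, diagonal matrices are $(1,0)$-local. Section V gives further examples.

## IV. The Proposed Algorithm

The algorithm has one accuracy parameter, an integer

$$\lambda\ge\max\{\lambda_0,\ m,\ M\kappa^2\}, \tag{2}$$

where $\lambda_0$ is a sufficiently large absolute constant. Put

$$r=\lambda^{20m(m+M)},\qquad N=\lceil \exp(r^9)\rceil .$$

We call the budget *small* if $k<r^3$, and *large* otherwise.

### A. Patches

Sample the partition in Definition 1. Let $\operatorname{depth}(i)$ be the distance from $i$ to the complement of its part, and let $U=\{i:\operatorname{depth}(i)>1\}$. The *patches* are the nonempty intersections of $U$ with the parts.

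Take the submatrix $\Gamma_U$, delete the entries joining different patches, and round the other entries to multiples of $\lambda^{-3}$. Call the result $\Gamma'$. Different patches are at distance more than $1$, so bounding row sums gives $\|\Sigma_U-\Gamma'\|_{\rm op}\le\zeta:=2\eta+\lambda^{-2}$. Thus $\Sigma':=\Gamma'+\zeta I$ is block diagonal, and

$$I\preceq\Sigma_U\preceq\Sigma'\preceq\Sigma_U+2\zeta I\preceq\lambda I. \tag{3}$$

A subscript $t$ denotes restriction to patch $t$. Let $a_t=\max_j\|\mu_{j,t}\|_2$, and call patch $t$ *weak* if $a_t\le\lambda^{-5}/k$. By (1) and (2),

$$\sum_t a_t^2\le\lambda,\qquad \#\{\text{non-weak patches}\}\le\lambda^{11}k^2. \tag{4}$$

For a small budget, set $\nu_j=\mu_{j,U}$. For a large budget, call a non-weak patch *strong* if $a_t>\lambda^6/k$, and *critical* otherwise. Then obtain $\nu_j$ from $\mu_{j,U}$ by rounding the entries in critical patches toward zero, to multiples of $\lambda^{-8}/k$. In both cases, (4) gives

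$$\|\nu_{j,t}\|_2\le a_t,\qquad \|\nu_j-\mu_{j,U}\|_2\le\lambda^{-2}. \tag{5}$$

The *patch model* is the mixture of $P_j=\mathcal N(\nu_j,\Sigma')$ on $\mathbb R^U$, with the original weights and labels. We denote its robust errors by $\mathcal L_{\rm p}$ and $\mathcal L^*_{\rm p}$.

### B. Scores and Histograms

Let $w_{j,t}=(\Sigma'_t)^{-1}\nu_{j,t}$, and let $\operatorname{clip}$ be the projection onto $[-\lambda^{-3}/k,\lambda^{-3}/k]$. The weak patches are summarized by $S=(S_1,\dots,S_M)$, where

$$S_j(u)=\sum_{t\text{ weak}}\operatorname{clip}\big(\langle w_{j,t},u_t\rangle\big).$$

For the other patches, we cut $\mathbb R$ into the two tails $(-\infty,-R)$ and $[R,\infty)$ and the intervals $[ih,(i+1)h)$ that tile $[-R,R)$. We also fix a margin $\beta$ and a pseudometric $\rho_1$, as follows.

*Small budget.* Take $h=r^{-8}$, $R=r^8$ and $\beta=1/3$. By (4), the non-weak patches contain at most $r^7$ coordinates. Let $\rho_1(u,v)$ be the number of these coordinates at which $u$ and $v$ fall in different intervals.

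*Large budget.* Take $h=\lambda^{-9}$, $R=\lambda^4$ and $\beta=k\lambda^{-3}$. Ignore the strong patches. Put two critical patches in the same *group* if they have the same size, the same block of $\Sigma'$, and the same $M$ rounded means. A *cell* is a product of intervals, one for each coordinate of a patch. Let $T_{g,b}(u)$ count the patches of $u$ in group $g$ that fall in cell $b$. Counting sizes, covariance blocks, means and cells, the number of pairs $(g,b)$ is at most

$$\lambda\cdot\lambda^{5m^2}\cdot\lambda^{15Mm}\cdot\lambda^{14m}\le r.$$

For cells $b,b'$, let $d_H(b,b')$ be the number of factors in which they differ. Define

$$\rho_1(u,v)=\sum_g\operatorname{EMD}\big(T_g(u),T_g(v)\big),$$

where the earth mover's distance $\operatorname{EMD}$ is the least total $d_H$-cost of a perfect matching between two multisets of cells.

In both cases, our pseudometric is

$$\rho(u,v)=\max\Big\{\rho_1(u,v),\ \tfrac12k\lambda^3\|S(u)-S(v)\|_\infty\Big\}.$$

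Two vectors that differ in one coordinate are at $\rho$-distance at most $1$. Hence

$$\rho(u,v)\le d_H(u,v). \tag{6}$$

### C. Adversarial Pruning

Draw $N$ labeled samples from the patch model. Retain a largest subset in which any two samples with different labels are at $\rho$-distance more than $2k+2\beta$. We call the retained samples *prototypes*, and we let $\hat e$ be the fraction of samples discarded.

Let $\mathcal C'(u)$ be the label of the $\rho$-nearest prototype, with ties broken by index. Draw $\xi\sim\mathcal N(0,\Sigma'-\Sigma_U)$ once, and return

$$\widehat{\mathcal C}(x)=\mathcal C'(x_U+\xi).$$

The returned classifier is deterministic. The adversary may know all of it, including $\xi$.

We count operations on real numbers, including rounding and Gaussian sampling. Evaluation takes $O(Md)+O_\lambda(1)$ operations. Given $\Gamma$, the distances and the sampled partition, training with exhaustive pruning takes $O(d^3)+O_\lambda(d)$ operations.

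## V. Theoretical Framework

### A. Optimality at the Exact Budget

We first recall the result that we improve. Let $k^*(\varepsilon)$ be the supremum of the budgets with $\mathcal L^*(k)\le\varepsilon$, taken to be $0$ if there are none. Define $k^{\rm Trunc}(\varepsilon)$ in the same way for the best $k$-truncated linear classifier. Such a classifier returns the sign of the sum of the numbers $w_ix_i$, with the $k$ largest and $k$ smallest omitted. In each case, write $\alpha=\log_d k$.

**Theorem 1 (Theorem 2 in [2]).** *Consider equally likely classes $\mathcal N(\pm\mu,\Sigma)$, with $\Sigma$ diagonal and $\|\Sigma^{-1/2}\mu\|_2=1$. Let $c_1=1/\log d+\sqrt{2/\log d}$, and let $\bar\Phi$ be the standard normal tail function. For $\bar\Phi(1)+c_1<\varepsilon<1/2$,*

$$\alpha^*(\varepsilon)\ge\alpha^{\rm Trunc}(\varepsilon)\ge\alpha^*(\varepsilon-c_1)-c_2,$$

*where $c_2=c_2(\varepsilon,d)\to0$ as $d\to\infty$.*

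The budget factor $d^{c_2}$ obtained in [2] is at least $16\log^2d$. Our main result, proved in Appendix A, has no such factor.

**Theorem 2.** *There are absolute constants $\lambda_0$ and $C_0$ with the following property. Assume (1), let $\Sigma$ be $(m,\eta)$-local, and let $\lambda$ satisfy (2). Put $\delta=5\kappa\sqrt\eta+C_0/\lambda$. Then for every dimension $d$ and every budget $k\ge1$,*

$$\mathbb E\,\mathcal L(\widehat{\mathcal C},k)\le\mathcal L^*(k)+\delta
\qquad\text{and}\qquad
|\mathbb E\,\hat e-\mathcal L^*(k)|\le\delta .$$

*The expectations are over training. The classifier uses at most $r^7+M$ features and at most $N$ prototypes.*

Since $\mathcal L(\widehat{\mathcal C},k)\ge\mathcal L^*(k)$ always, Markov's inequality turns the first bound into a bound in probability. The second bound shows that averaging $\hat e$ over independent runs estimates the optimal robust error.

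Let $k^{\rm Hist}(\varepsilon)$ be the supremum of the budgets for which our algorithm has expected robust error at most $\varepsilon$. The following is immediate from Theorem 2.

**Corollary 1.** *Under the assumptions of Theorem 2, for every $\varepsilon$ and $d$,*

$$k^*(\varepsilon)\ge k^{\rm Hist}(\varepsilon)\ge k^*(\varepsilon-\delta).$$

This is the conclusion of Theorem 1 for our classifier, with $c_2=0$ and $c_1=\delta$. In the model of [2] we have $\eta=0$. There, any fixed $c_1>0$ needs a bounded number of features, and $c_1=1/\log d$ needs polylogarithmically many.

### B. Models Covered by the Theorem

For standard models of correlated noise, $\eta$ can be made arbitrarily small with a patch size independent of $d$.

**Proposition 1.** *In each of the following families, for every $\eta\in(0,1]$ there is an $m$ such that all members are $(m,\eta)$-local.*

1. *The covariance matrices, on finite subsets of $\mathbb Z^D$, of a fixed stationary field whose spectral density is continuous and takes values in $[1,\kappa]$.*
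2. *The matrices $I\preceq\Sigma\preceq\kappa I$ for which the off-diagonal support of $\Sigma$ or of $\Sigma^{-1}$ is a subgraph of $\mathbb Z^D$, or a planar graph of degree at most $\Delta$. Here $\kappa$, $D$ and $\Delta$ are fixed.*

The dependence on the numbers of classes and components can also be removed.

**Corollary 2.** *Let $x=s+z$, where $(s,y)$ has any distribution with $\|s\|_2\le\kappa$ and countably many labels, and $z\sim\mathcal N(0,\Sigma)$ is independent of $(s,y)$. Let $\Sigma$ be as in Theorem 2. Draw $M$ independent copies $(\mu_j,y_j)$ of $(s,y)$, and run the algorithm with $p_j=1/M$. Then, with errors measured under the true distribution,*

$$\mathbb E\,\mathcal L(\widehat{\mathcal C},k)\le\mathcal L^*(k)+\delta+2e^{\kappa^2/2}/\sqrt M .$$

Both statements are proved in Appendix B.

## VI. Discussion and Conclusion

We showed that a bounded number of counts and clipped scores suffices for nearly optimal classification under sparse attacks. This holds at the exact budget, for any number of classes, and under local correlations.

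The result has several limits. The constants are very large, so the algorithm is an approximation scheme rather than a practical defense, and we report no experiments. Our classifier is richer than a truncated linear one, and we do not claim that the latter satisfies Theorem 2. As in [2], the parameters are known and the signal-to-noise ratio is bounded. Finally, the proof uses locality, and it does not settle the exact-budget problem for arbitrary covariance matrices.

## Appendix A: Proof of Theorem 2

We state five lemmas, deduce the theorem, and then prove the lemmas.

All constants in $O(\cdot)$ are absolute. We use $m,M\le\lambda$ and $40\log\lambda\le\log r\le40\lambda^2\log\lambda$ without comment. We write $\operatorname{TV}$ for total variation distance, and $\mathsf W(P,Q)$ for the least expected Hamming distance over couplings of $P$ and $Q$. Recall that

$$\operatorname{TV}\big(\mathcal N(a,A),\mathcal N(a',A)\big)\le\|a-a'\|_2\qquad\text{if }A\succeq I. \tag{7}$$

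Let $P_0=\mathcal N(0,\Sigma')$. For fixed $j$ and $t$, put $X=\langle w_{j,t},u_t\rangle$. Under $P_0$, it has law $\mathcal N(0,\sigma^2)$ for some $\sigma$. By (3) and (5),

$$\sigma\le a_t,\qquad \|w_{j,t}\|_2\le a_t,\qquad \Lambda:=\frac{dP_{j,t}}{dP_{0,t}}=e^{X-\sigma^2/2}. \tag{8}$$

The first lemma reduces the problem to the patch model without changing the budget.

**Lemma 1.** *For every partition and every $\mathcal C'$, we have $\mathbb E_\xi\,\mathcal L(\widehat{\mathcal C},k)\le\mathcal L_{\rm p}(\mathcal C',k)+\lambda^{-2}$. Moreover, averaging over the partition,*

$$\mathbb E\,\mathcal L^*_{\rm p}(k)\le\mathcal L^*(k)+5\kappa\sqrt\eta+O(1/\lambda).$$

In the remaining lemmas, the partition is fixed. The next two allow us to rebuild an input from its features. We write $u_{\rm w}$ for the weak part of $u$.

**Lemma 2.** *There is a random pair $\omega_{\rm w}=(\mathcal T_{\rm w},\Psi_{\rm w})$, consisting of a set of weak parts and a map from weak parts to weak parts, with the following properties.*

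*(a) If $u_{\rm w}\in\mathcal T_{\rm w}$ and $\rho(u,v)\le3k$, then $\Psi_{\rm w}(u_{\rm w})=\Psi_{\rm w}(v_{\rm w})$.*

*(b) If $u\sim P_j$ is independent of $\omega_{\rm w}$, then $\mathbb P(u_{\rm w}\notin\mathcal T_{\rm w})=O(1/\lambda)$. Also, the laws of $\Psi_{\rm w}(u_{\rm w})$ and $u_{\rm w}$ are within $O(1/\lambda)$ in total variation.*

For a large budget, let $P_{j,g}$ be the law of one patch of group $g$ under $P_j$, and put $\pi_g(b)=P_{0,g}(b)$. Say that $u$ has *typical histograms* if

$$|T_{g,b}(u)-n_g\pi_g(b)|\le r\lambda^7k\,\pi_g(b)^{1/4}\quad\text{for all }g,b, \tag{9}$$

where $n_g$ is the number of patches in group $g$. To turn a cell back into a patch, we sample from

$$Q_{g,b}=(1-\lambda^{-2})\,P_{0,g}(\cdot\mid b)+\lambda^{-2}P_{0,g}.$$

The second term occasionally erases the patch, in the spirit of randomized ablation [15]. It produces a small contraction that will absorb our approximation errors.

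**Lemma 3.** *Let the budget be large.*

*(a) Under each $P_j$, the histograms are typical with probability $1-O(1/\lambda)$.*

*(b) Put $\bar P_{j,g}=\sum_bP_{j,g}(b)\,Q_{g,b}$. Then $\operatorname{TV}\big(\bigotimes_g\bar P_{j,g}^{\otimes n_g},\bigotimes_gP_{j,g}^{\otimes n_g}\big)=O(1/\lambda)$.*

*(c) For bounded cells $b,b'$, we have $\mathsf W(Q_{g,b},Q_{g,b'})\le(1-\lambda^{-2}/2)\,d_H(b,b')$.*

The main step is that passing from $d_H$ to the smaller pseudometric $\rho$ costs almost no accuracy.

**Lemma 4.** *There are Borel sets $G_1,\dots,G_M\subseteq\mathbb R^U$ with*

$$\sum_jp_jP_j(G_j)\ge1-\mathcal L_{\rm p}^*(k)-O(1/\lambda),$$

*such that $\rho(u,v)>2k+2\beta$ whenever $u\in G_j$, $v\in G_l$ and $y_j\ne y_l$.*

**Lemma 5.** *For each $j$, there are at most $\exp(r^8)$ disjoint Borel sets of $\rho$-diameter at most $\beta$ whose union has $P_j$-measure $1-O(1/\lambda)$.*

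**Proof of Theorem 2.** Fix the partition, and record the component from which each training sample was drawn. The samples $(u,j)$ with $u\in G_j$ form a feasible set for pruning. Lemma 4 therefore gives

$$\mathbb E\,\hat e\le\mathcal L^*_{\rm p}(k)+O(1/\lambda). \tag{10}$$

Call $V\times\{j\}$ a *box* if $V$ is one of the sets that Lemma 5 provides for component $j$. Suppose that a box contains a prototype, and let $(u,j)$ be any point of that box. By (6), every $u'$ with $d_H(u,u')\le k$ is within $\rho$-distance $k+\beta$ of this prototype. By the triangle inequality, $u'$ is at distance more than $k+\beta$ from every prototype with another label. Hence $\mathcal C'(u')=y_j$.

So $1-\mathcal L_{\rm p}(\mathcal C',k)$ is at least the probability of the boxes that contain a prototype. Their empirical mass is at least $1-\hat e$, minus the empirical mass outside all boxes. The latter has expectation $O(1/\lambda)$. By Cauchy–Schwarz, the absolute differences between the empirical and true masses of all boxes have expected sum at most $\sqrt{M\exp(r^8)/N}\le1/\lambda$. Thus

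$$\mathbb E\,\mathcal L_{\rm p}(\mathcal C',k)\le\mathbb E\,\hat e+O(1/\lambda). \tag{11}$$

Average (10) and (11) over the partition and apply Lemma 1. This gives

$$\mathcal L^*(k)\le\mathbb E\,\mathcal L(\widehat{\mathcal C},k)\le\mathbb E\,\hat e+O(1/\lambda)\le\mathcal L^*(k)+5\kappa\sqrt\eta+O(1/\lambda),$$

which proves both bounds. The numbers of features and prototypes were bounded in Section IV. ∎

It remains to prove the lemmas.

**Proof of Lemma 1.** The map $x\mapsto x_U+\xi$ does not increase Hamming distances. Given $J=j$, its output has law $\mathcal N(\mu_{j,U},\Sigma')$ when $\xi$ is random. The first claim follows from (5) and (7).

For the second claim, we use the IMS localization identity from spectral theory [16], in the following elementary form. Put

$$\theta_i=\tfrac\pi2\min\{1,(\operatorname{depth}(i)-1)_+\},\qquad H=\operatorname{diag}(\sin\theta_i),\qquad \bar H=\operatorname{diag}(\cos\theta_i).$$

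Within a part, depth is the distance to a fixed set. For $i,i'$ in different parts, both depths are at most $\operatorname{dist}(i,i')$. In either case, $|\theta_i-\theta_{i'}|\le\frac\pi2\min\{1,\operatorname{dist}(i,i')\}$.

The symmetric matrix $\Gamma-H\Gamma H-\bar H\Gamma\bar H$ has entries $\Gamma_{ii'}(1-\cos(\theta_i-\theta_{i'}))$. Since $1-\cos(\pi s/2)\le s$ on $[0,1]$, its absolute row sums are at most $\eta$, and so is its norm. Using $H^2+\bar H^2=I$, we obtain

$$H\Sigma H\preceq H\Sigma H+\bar H\Sigma\bar H\preceq H\Gamma H+\bar H\Gamma\bar H+\eta I\preceq\Sigma+3\eta I.$$

Extend vectors and matrices on $U$ by zeros. As $H$ vanishes outside $U$, (3) gives

$$H\Sigma'H\preceq\Sigma+(3\eta+2\zeta)I\preceq(1+4\zeta)\Sigma.$$

Set $H'=H/\sqrt{1+4\zeta}$. We may then draw $\xi'\sim\mathcal N(0,\Sigma-H'\Sigma'H')$.

Because $H'$ is diagonal, the map $u\mapsto H'u+\xi'$ does not increase Hamming distances. For random $\xi'$, it sends $P_j$ to $\mathcal N(H'\nu_j,\Sigma)$. Compose an arbitrary classifier for the original model with this map, and average over $\xi'$. By (5) and (7),

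$$\mathcal L^*_{\rm p}(k)\le\mathcal L^*(k)+\sum_jp_j\|\mu_j-H'\nu_j\|_2\le\mathcal L^*(k)+\sum_jp_j\|(I-H)\mu_j\|_2+2\zeta\kappa+\lambda^{-2}.$$

Each $H_{ii}$ equals $1$ with probability at least $1-\eta$, so $\mathbb E\|(I-H)\mu_j\|_2\le\kappa\sqrt\eta$. Finally, $2\zeta\kappa\le4\kappa\sqrt\eta+O(1/\lambda)$. ∎

**Proof of Lemma 2.** In this proof, all measures are restricted to the weak patches. Tile $\mathbb R^M$ by cubes of side $1/\lambda$, with a uniformly random shift. For each cube $V$, draw $z_V\sim P_0(\cdot\mid S\in V)$, and set $z_V=0$ if the conditioning event is null.

Define $\Psi_{\rm w}(u_{\rm w})=z_V$, where $V$ is the cube containing $S(u)$. Let $\mathcal T_{\rm w}$ consist of the weak parts whose score is at $\ell_\infty$-distance more than $6\lambda^{-3}$ from the boundary of its cube.

If $\rho(u,v)\le3k$, then $\|S(u)-S(v)\|_\infty\le6\lambda^{-3}$, which proves (a). The random shift gives $\mathbb P(u_{\rm w}\notin\mathcal T_{\rm w})\le12M\lambda^{-2}\le12/\lambda$.

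Let $\widehat P_j$ be the product probability measure proportional to $e^{S_j}P_0$. On one weak patch, take $X$ as in (8), and put $Y=\operatorname{clip}(X)$ and $\phi(s)=\log\mathbb E_0e^{X+s(Y-X)}$. Both $X$ and $Y$ are centered under $P_0$, so $\phi\ge0$. Hence

$$\operatorname{KL}(P_{j,t}\|\widehat P_{j,t})=\phi(1)-\phi(0)-\phi'(0)\le\tfrac12\max_{[0,1]}\phi''\le\tfrac12\,\mathbb E_0\big[(Y-X)^2e^{|X|}\big].$$

Since $|Y-X|\le k\lambda^3X^2$ and $ka_t\le\lambda^{-5}$, this is $O(k^2\lambda^6a_t^4)=O(\lambda^{-4}a_t^2)$. Summing with (4) and using Pinsker's inequality gives $\operatorname{TV}(P_j,\widehat P_j)=O(1/\lambda)$.

Fix the shift, and let $\mathsf K$ be the kernel that resamples from $P_0$ given the cube containing $S$. The law of $\Psi_{\rm w}(u_{\rm w})$ is $P_j\mathsf K$. On each event $\{S\in V\}$, the density $d\widehat P_j/dP_0$ varies by a factor of at most $e^{1/\lambda}$. Thus $\operatorname{TV}(\widehat P_j\mathsf K,\widehat P_j)\le1/\lambda$. Since kernels contract total variation,

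$$\operatorname{TV}(P_j\mathsf K,P_j)\le2\operatorname{TV}(P_j,\widehat P_j)+1/\lambda=O(1/\lambda).$$

Averaging over the shift proves (b). ∎

**Proof of Lemma 3.** Fix $j$ and a patch $t$ in group $g$, and use the notation of (8). We have $\sigma\le a_t\le\lambda^6/k\le\lambda^{-2}$. By (4), we also have $n_g\sigma^2\le\lambda$ and $n_g\le\lambda^{11}k^2$. Norms of random variables are taken under $P_0$.

(a) Write $\pi=\pi_g(b)$. Cauchy–Schwarz gives $|P_{j,g}(b)-\pi|\le\sqrt\pi\,\|\Lambda-1\|_2\le2\sigma\sqrt\pi$. In particular, $P_{j,g}(b)\le3\sqrt\pi$. The count $T_{g,b}$ is binomial, so

$$\mathbb E_j|T_{g,b}-n_g\pi|\le\sqrt{3n_g}\,\pi^{1/4}+2n_g\sigma\sqrt\pi=O(\lambda^6k\,\pi^{1/4}).$$

Apply Markov's inequality and a union bound over the at most $r$ pairs $(g,b)$.

(b) The density of $\bar P_{j,g}$ with respect to $P_{0,g}$ is $\bar\Lambda=(1-\lambda^{-2})\mathbb E_0[\Lambda\mid\text{cell}]+\lambda^{-2}$. Taylor's formula gives $\|\Lambda-1-X\|_4=O(\sigma^2)$. Therefore

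$$\|\bar\Lambda-\Lambda\|_4\le\|X-\mathbb E_0[X\mid\text{cell}]\|_4+O(\lambda^{-2}\sigma+\sigma^2).$$

Let $\hat u_i$ be the left endpoint of the interval containing $u_i$ if that interval is bounded, and $0$ otherwise. Then $|u_i-\hat u_i|\le h+u_i^2/R$, so (3) gives $\|u_i-\hat u_i\|_4=O(\lambda^{-3})$. Since $\hat u_t$ is a function of the cell,

$$\|X-\mathbb E_0[X\mid\text{cell}]\|_4\le2\|\langle w_{j,t},u_t-\hat u_t\rangle\|_4=O(\sqrt m\,a_t\lambda^{-3}).$$

It follows that

$$\operatorname{KL}(\bar P_{j,g}\|P_{j,g})\le\mathbb E_0\frac{(\bar\Lambda-\Lambda)^2}{\Lambda}\le\|\bar\Lambda-\Lambda\|_4^2\,\|\Lambda^{-1}\|_2=O(\lambda^{-4}a_t^2).$$

Sum over the critical patches, and apply (4) and Pinsker's inequality.

(c) On a bounded cell, the log-density of $P_{0,g}$ varies by at most $mhR\le\lambda^{-4}$. So $P_{0,g}(\cdot\mid b)$ is within $\lambda^{-4}$ in total variation of the uniform law on $b$. The uniform laws on $b$ and $b'$ can be coupled to differ in exactly $d_H(b,b')$ coordinates. For $b\ne b'$, this gives

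$$\mathsf W(Q_{g,b},Q_{g,b'})\le(1-\lambda^{-2})\big(d_H(b,b')+2m\lambda^{-4}\big)\le(1-\lambda^{-2}/2)\,d_H(b,b').$$

The case $b=b'$ is trivial. ∎

**Proof of Lemma 4.** Take a classifier for the patch model with robust error at most $\mathcal L_{\rm p}^*(k)+1/\lambda$. Consider the set of points whose entire Hamming ball of radius $k$ it labels $y_j$. By inner regularity, these sets have compact subsets $A_j$ with

$$\sum_jp_jP_j(A_j)\ge1-\mathcal L^*_{\rm p}(k)-2/\lambda. \tag{12}$$

Two Hamming balls of radius $k$ meet if their centers are within distance $2k$. Hence

$$d_H(A_j,A_l)>2k\qquad\text{if }y_j\ne y_l. \tag{13}$$

If $A_j$ is empty, take $G_j$ empty and disregard it below.

As in the comparison of statistical experiments [17], we simulate an input from its features. We use the simulation to construct random sets $G_j$ that always have the required separation and satisfy

$$\mathbb E\,P_j(G_j)\ge P_j(A_j)-O(1/\lambda). \tag{14}$$

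By (12), some realization then proves the lemma. Note that $2k+2\beta\le3k$.

*Small budget.* Let $F$ be the set of non-weak coordinates, so $|F|\le r^7$. Draw independent uniform variables $\tau_i\in[0,1)$ for $i\in F$. Define $\Psi(u)$ to be $\Psi_{\rm w}(u_{\rm w})$ on the weak patches. For $i\in F$, set $\Psi(u)_i=h(\lfloor u_i/h\rfloor+\tau_i)$ if $u_i\in[-R,R)$, and $\Psi(u)_i=0$ otherwise. Put

$$G_j=\{u:\ u_{\rm w}\in\mathcal T_{\rm w},\ \Psi(u)\in A_j\}.$$

Suppose that $u\in G_j$, $v\in G_l$ and $\rho(u,v)\le2k+2/3$. The integer $\rho_1(u,v)$ is then at most $2k$. Lemma 2(a) gives $d_H(\Psi(u),\Psi(v))\le2k$, and (13) gives $y_j=y_l$.

Let $\varphi$ be the density of $u_F$ under $P_j$. Resampling coordinate $i$ uniformly within its interval of the infinite grid $h\mathbb Z$ changes $\varphi$ in $L^1$ by at most

$$h\|\partial_i\varphi\|_1\le h\sqrt{((\Sigma')^{-1})_{ii}}\le h.$$

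Each resampling is an $L^1$ contraction, so together they change $\varphi$ by at most $|F|h\le1/r$. Some coordinate in $F$ leaves $[-R,R)$ with probability at most $2\lambda|F|/R^2\le1/r$. The weak and non-weak parts are independent. Together with Lemma 2(b), this proves (14).

*Large budget.* The reconstruction has two stages. The first fixes all but $O_\lambda(k)$ critical patches without looking at $u$. The second fills the remaining patches according to the histograms of $u$. Its fluctuations have size $O_\lambda(\sqrt k)$, which is small enough to serve all classes simultaneously.

Call $u$ *typical* if it satisfies (9) and $u_{\rm w}\in\mathcal T_{\rm w}$. Define the base counts

$$B_{g,b}=\max\{0,\lceil n_g\pi_g(b)-r\lambda^7k\rceil\}.$$

Then $0\le n_g\pi_g(b)-B_{g,b}\le r\lambda^7k$. Also, (9) implies $T_{g,b}(u)\ge B_{g,b}$.

In the first stage, assign $B_{g,b}$ patches of group $g$ to each cell $b$, uniformly at random. Fill each assigned patch with an independent sample from $Q_{g,b}$. Call the unassigned critical patches *free*. Their number satisfies

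$$n_{\rm f}\le r^2\lambda^7k. \tag{15}$$

Fill the strong patches with an independent sample from $P_0$. Let $\omega$ consist of these choices and an independent $\omega_{\rm w}$.

In the second stage, let $u$ satisfy (9). In each group, distribute the multiset $T_g(u)-B_g$ uniformly at random over the free patches. Fill a patch that receives cell $b$ with an independent sample from $Q_{g,b}$. If $u$ violates (9), instead distribute all of $T_g(u)$ afresh over each group, and fill the patches in the same way. In both cases, put $\Psi_{\rm w}(u_{\rm w})$ in the weak patches.

Call the resulting vector $\tilde u$, and let $\mathcal R_{\omega,u}$ be its law given $(\omega,u)$. Put $f_j(v)=d_H(v,A_j)$. This function is $1$-Lipschitz for $d_H$, and it is Borel because $A_j$ is compact. We establish three facts.

*Fact 1. If $u\sim P_j$ is independent of $\omega$, then $\mathbb P(f_j(\tilde u)\le\beta)\ge P_j(A_j)-O(1/\lambda)$.*

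Given $u$, the cells placed in group $g$ by the two stages form a uniformly random arrangement of $T_g(u)$. The original cells in that group are i.i.d., so the rearranged cells have the same law. The critical part of $\tilde u$ therefore has exactly the law $\bigotimes_g\bar P_{j,g}^{\otimes n_g}$.

Couple each strong patch of $\tilde u$ maximally with a sample from $P_{j,t}$, and let $\tilde u'$ be the vector obtained by substituting these samples. By (4) and (7),

$$\mathbb E\,d_H(\tilde u,\tilde u')\le m\sum_{t\text{ strong}}a_t\le mk\lambda^{-5}\le\beta/\lambda.$$

The weak, critical and strong parts of $\tilde u'$ are independent. By Lemmas 2(b) and 3(b), its law is within $O(1/\lambda)$ of $P_j$. Markov's inequality now gives Fact 1.

*Fact 2. If $u$ is typical, then the variance of $f_j$ under $\mathcal R_{\omega,u}$ is at most $\beta^2/\lambda$.*

We use Maurey's martingale argument for permutations [18]. Reveal the free patches one at a time, each with its cell and its content. Fix the past, and consider two outcomes of the current step. The two remaining multisets differ in at most one element. The continuations can thus be coupled to differ in at most one later patch.

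The two conditional expectations of $f_j$ therefore differ by at most $2m$, which bounds each martingale increment. By (15) and $k\ge r^3$, the variance is at most

$$4m^2n_{\rm f}\le4r^2\lambda^9k\le k^2\lambda^{-7}=\beta^2/\lambda.$$

*Fact 3. If $u,v$ are typical and $\rho(u,v)\le2k+2\beta$, then*

$$\mathsf W(\mathcal R_{\omega,u},\mathcal R_{\omega,v})\le(1-\lambda^{-2}/2)(2k+2\beta)+\beta.$$

By Lemma 2(a), the two reconstructions agree outside the free patches. In group $g$, consider the pseudometric $c_g(b,b')=\mathsf W(Q_{g,b},Q_{g,b'})\le m$. Match the multisets $T_g(u)-B_g$ and $T_g(v)-B_g$ at least total $c_g$-cost. Assign the matched pairs to the free patches in uniformly random order, and couple the contents of each pair optimally and independently. This couples $\mathcal R_{\omega,u}$ with $\mathcal R_{\omega,v}$.

By Birkhoff's theorem and Kantorovich–Rubinstein duality on a finite set, the cost in group $g$ equals

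$$\sum_b\psi(b)\big(T_{g,b}(u)-T_{g,b}(v)\big)$$

for some function $\psi$ that is $1$-Lipschitz for $c_g$. After adding a constant, $\psi$ takes values in $[0,m]$.

By Lemma 3(c), the restriction of $\psi$ to the bounded cells is $(1-\lambda^{-2}/2)$-Lipschitz for $d_H$. Extend this restriction to all cells, keeping the same Lipschitz constant and values in $[0,m]$. Comparing $\psi$ with the extension bounds the cost by

$$(1-\lambda^{-2}/2)\operatorname{EMD}\big(T_g(u),T_g(v)\big)+m\sum_{b\text{ unbounded}}|T_{g,b}(u)-T_{g,b}(v)|.$$

An unbounded cell has $\pi_g(b)\le e^{-R^2/(2\lambda)}=e^{-\lambda^7/2}$. By (9), the second terms, summed over all groups, are at most $2mr^2\lambda^7k\,e^{-\lambda^7/8}\le\beta$. This proves Fact 3.

Now define

$$G_j=\Big\{u\text{ typical}:\ \int f_j\,d\mathcal R_{\omega,u}\le2\beta\Big\}.$$

If $u$ is typical and lies outside $G_j$, then Fact 2 and Chebyshev's inequality give $\mathcal R_{\omega,u}(f_j\le\beta)\le1/\lambda$. Fact 1 and Lemmas 2(b) and 3(a) therefore imply (14).

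Finally, suppose that $u\in G_j$, $v\in G_l$, $y_j\ne y_l$ and $\rho(u,v)\le2k+2\beta$. Draw $(\tilde u,\tilde v)$ from the coupling in Fact 3. By (13), the triangle inequality and $k\lambda^{-2}=\lambda\beta$,

$$2k<\mathbb E\big[f_j(\tilde u)+d_H(\tilde u,\tilde v)+f_l(\tilde v)\big]\le2k-\lambda\beta+7\beta.$$

This is impossible for $\lambda\ge7$, so the sets have the required separation. ∎

**Proof of Lemma 5.** Clipping does not increase variance, so each $S_l$ has variance at most $\lambda$ under $P_j$. By Chebyshev's inequality, $\|S-\mathbb E_jS\|_\infty\le\lambda^2$ with probability at least $1-\lambda^{-2}$. Divide this range into cubes of side $2\beta/(k\lambda^3)\ge r^{-4}$. At most $r^{5M}$ cubes are needed.

For a small budget, the non-weak coordinates have at most $(2r^{16}+2)^{r^7}$ interval patterns, and $\rho_1$ vanishes within each pattern.

For a large budget, Lemma 3(a) lets us restrict to typical histograms. We have $\rho_1(u,v)\le mr\|T(u)-T(v)\|_\infty$. Divide the range allowed by (9) into cubes of side $\beta/(mr)$. At most $r^{3r}$ cubes are needed.

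In either case, intersect the preimages of the two divisions. This gives at most $\exp(r^8)$ sets of $\rho$-diameter at most $\beta$. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 2

**Proof of Proposition 1.** Let $G$ be the ambient lattice or the planar graph, and let $\Delta$ bound its degree. We first find a symmetric $\Gamma$ with $\|\Sigma-\Gamma\|_{\rm op}\le\eta$ whose entries vanish beyond a graph distance $s_0$ independent of $d$.

For a stationary field, approximate the spectral density uniformly within $\eta$ by a Fejér mean, and let $\Gamma$ be the corresponding covariance matrix. If $\Sigma$ is supported on $G$, take $\Gamma=\Sigma$. If $\Sigma^{-1}$ is supported on $G$, take $\Gamma=q(\Sigma^{-1})$, where the polynomial $q(t)$ approximates $1/t$ within $\eta$ on $[1/\kappa,1]$.

Let $\operatorname{dist}$ be the graph distance divided by an integer $s$. The row sums in Definition 1 are at most $(\kappa+1)(\Delta+1)^{s_0}s_0/s$. Choose $s$ so that this is at most $\eta$.

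On the lattice, partition by uniformly shifted cubes of side $\ell$. A graph ball of radius $2s$ is split with probability at most $4sD/\ell$, and parts have size at most $\ell^D$.

For planar graphs, we use the padded decomposition theorem [19], [20]. It states that for every $\ell$, one can sample in polynomial time a partition into sets of diameter at most $\ell$ that splits any given ball of radius $2s$ with probability $O(s/\ell)$. Its parts have size at most $(\Delta+1)^\ell$.

In both cases, a sufficiently large $\ell$, independent of $d$, completes the proof. ∎

**Proof of Corollary 2.** We use Maurey's sampling argument [21]. Let $\gamma=\mathcal N(0,\Sigma)$, and let $\Lambda_s$ be the density of $\mathcal N(s,\Sigma)$ with respect to $\gamma$. Then $\|\Lambda_s\|_{L^2(\gamma)}^2\le e^{\kappa^2}$. For a label $c$, put

$$\varphi_c=\mathbb E\big[\mathbb 1[y=c]\,\Lambda_s\big],\qquad \hat\varphi_c=\frac1M\sum_j\mathbb 1[y_j=c]\,\Lambda_{\mu_j}.$$

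The robust accuracy of any classifier is $\sum_c\int_{E_c}\varphi_c\,d\gamma$, where $E_c$ is the set of points that it robustly labels $c$. The same formula with $\hat\varphi_c$ holds for the sampled mixture. The sets $E_c$ are disjoint. So, uniformly over classifiers, the two robust errors differ by at most

$$\int\sup_c|\varphi_c-\hat\varphi_c|\,d\gamma\le\Big(\sum_c\|\varphi_c-\hat\varphi_c\|^2_{L^2(\gamma)}\Big)^{1/2}.$$

By independence, the expected square of the right side is at most $e^{\kappa^2}/M$. Apply Theorem 2 to the sampled mixture, and use this comparison once for $\widehat{\mathcal C}$ and once for the optimum. ∎

## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," 2013, *arXiv:1312.6199*.

[2] M. Beliaev, P. Delgosha, H. Hassani, and R. Pedarsani, "Efficient and robust classification for sparse attacks," *IEEE J. Sel. Areas Inf. Theory*, 2024, doi: 10.1109/JSAIT.2024.3397187.

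[3] P. Delgosha, H. Hassani, and R. Pedarsani, "Robust classification under $\ell_0$ attack for the Gaussian mixture model," *SIAM J. Math. Data Sci.*, vol. 4, no. 1, pp. 362–385, 2022.

[4] P. Delgosha, H. Hassani, and R. Pedarsani, "Binary classification under $\ell_0$ attacks for general noise distribution," 2022, *arXiv:2203.04855*.

[5] P. Delgosha, H. Hassani, and R. Pedarsani, "Generalization properties of adversarial training for $\ell_0$-bounded adversarial attacks," 2024, *arXiv:2402.03576*.

[6] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[7] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Proc. NeurIPS*, 2019.

[8] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," in *Proc. ICML*, 2020.

[9] N. García Trillos, M. Jacobs, and J. Kim, "The multimarginal optimal transport formulation of adversarial multiclass classification," 2022, *arXiv:2204.12676*.

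[10] S. Dai et al., "Characterizing the optimal 0–1 loss for multi-class classification with a test-time attacker," in *Proc. NeurIPS*, 2023.

[11] M. Barni and B. Tondi, "Source distinguishability under distortion-limited attack: An optimal transport perspective," *IEEE Trans. Inf. Forensics Security*, vol. 11, 2016.

[12] L. Yu, "Asymptotics for Strassen's optimal transport problem," 2019, *arXiv:1912.02051*.

[13] Y.-Y. Yang, C. Rashtchian, Y. Wang, and K. Chaudhuri, "Robustness for non-parametric classification: A generic attack and defense," in *Proc. AISTATS*, 2020.

[14] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, "Efficient classification for metric data," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] A. Levine and S. Feizi, "Robustness certificates for sparse adversarial attacks by randomized ablation," in *Proc. AAAI*, 2020.

[16] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

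[17] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[18] B. Maurey, "Construction de suites symétriques," *C. R. Acad. Sci. Paris*, vol. 288, 1979.

[19] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. STOC*, 1993.

[20] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar, "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs," *SIAM J. Comput.*, vol. 48, 2019.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
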